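\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\V}{\mathcal V}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Fixed-Pretext Regret Under Bounded SNR:\\A Direct I-MMSE Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why is a single averaged objective nearly optimal for a family of Gaussian tasks at every rate? Stiles and Wornell proved that, when all task SNRs are at most $L$, its distortion is within the Specht ratio $S(1+L)$ of the multitask information bottleneck optimum. Their proof uses a Gaussian extremality theorem, geodesic convexity, and a matrix trace comparison. We give a short proof of the same bound that needs none of these. One matrix, an integral of estimation error covariances, bounds the loss of an arbitrary encoder on every task by a sum of scalar terms. The theorem then follows by summing an elementary inequality in two real variables. The same matrix also recovers their Gaussian reduction and their matched-pretext theorem.
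\end{abstract}

\section{Introduction}
\label{sec:intro}
When a representation has a limited information budget, the objective used to train it determines what is kept for later tasks. \citet{stiles2026} study the choice of this objective, or \emph{pretext}, in a Gaussian multitask version of the information bottleneck \citep{tishby1999}. Their main guarantee, Theorem~2 of their paper, concerns the pretext obtained by averaging the task information matrices. Its distortion exceeds the optimum by at most a factor depending only on the largest signal-to-noise ratio (SNR). The pretext has an explicit water-filling solution, whereas the optimum is an infimum over all encoders. This raises a question: \emph{can the two be compared without first solving the multitask problem?}

The original proof, which is the only one we know, does solve that problem first. It imports a Gaussian extremality theorem from \citet[Theorem~15]{liu2017}, whose approach to Gaussian optimality is a doubling argument. It passes from the penalized problem to the rate-constrained one by geodesic convexity and a supporting multiplier. Finally, it linearizes the distortion at the optimal covariance and compares two trace objectives, using a matrix geodesic and a relative entropy estimate.

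Earlier work on entropy inequalities supplies the tools for a direct comparison. The I-MMSE identity \citep{guo2005} expresses information as an integral of minimum mean-square error (MMSE). \citet{verdu2006} and \citet{guo2006} derived entropy power inequalities from it by noting that a sum is easier to estimate when its summands are observed separately. We apply their argument one coordinate at a time. Viewing entropy as the trace of an integrated matrix is the approach of \citet{shenfeld2023} to density flows. Choosing coordinates in which a candidate Gaussian is standard is a familiar step in entropic proofs of Brascamp--Lieb inequalities \citep{carlen2009,lehec2013}. Related inequalities that combine the Brascamp--Lieb and entropy power settings appear in \citet{anantharam2019} and \citet{courtade2019}.

We use these tools to bound each task's distortion by that of parallel scalar channels, with all tasks linked through one symmetric matrix. The bound holds in coordinates adapted to \emph{any} reference covariance, optimal or not. We can therefore apply it at the water-filling solution itself, after which only a scalar inequality remains. The resulting proof covers arbitrary encoders and noncommuting tasks, and gives the same constant. Apart from standard properties of entropy and mutual information, its only external input is the I-MMSE identity. Appendices~\ref{app:converse} and~\ref{app:snr} contain the whole argument.

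\section{From Arbitrary Encoders to Scalar Channels}
\label{sec:setup}

\subsection{Gaussian Tasks and Fixed Pretexts}
We use the model of \citet{stiles2026}, with information measured in nats. Changing to bits rescales rates and distortions but leaves distortion ratios unchanged. Let $X\sim\N(0,I_d)$, and let $Z$ be the output of an arbitrary encoder $P_{Z\mid X}$. There are finitely many tasks
\[
Y_t=A_tX+\epsilon_t,\qquad \epsilon_t\sim\N(0,N_t),\qquad N_t\succ0,
\]
with $\epsilon_t$ independent of $(X,Z)$ and weights $\pi_t>0$ summing to one. Write $H_t=A_t^\top N_t^{-1}A_t$ for the task information matrices, and assume $\overline H=\sum_t\pi_tH_t\succ0$. The distortion and its optimum at rate $R$ are
\[
D_\pi(Z)=\sum_t\pi_tI(X;Y_t\mid Z),\qquad
D_\pi^*(R)=\inf_{I(X;Z)\le R}D_\pi(Z).
\]
For $0\prec K\preceq I$, the Gaussian encoder $Z=(K^{-1}-I)^{1/2}X+\xi$, with independent $\xi\sim\N(0,I_d)$, has residual covariance $\Cov(X\mid Z)=K$, rate $-\frac12\ln\det K$, and distortion
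\begin{equation}
D_\pi(K)=\frac12\sum_t\pi_t\ln\det(I+B_t),\qquad B_t=K^{1/2}H_tK^{1/2}.
\label{eq:DK}
\end{equation}

A single pretext with information matrix $H\succ0$ has rate-$R$ optimal covariance
\begin{equation}
K_R^H=\min\{I,\nu H^{-1}\},
\label{eq:waterfill}
\end{equation}
where the minimum is taken eigenvalue by eigenvalue and $\nu>0$ is chosen so that $\det K_R^H=e^{-2R}$ \citep{chechik2005}. Appendix~\ref{app:matched} rederives this classical formula. Equivalently, a matrix $0\prec K\preceq I$ of determinant $e^{-2R}$ equals $K_R^H$ exactly when, for some $\nu>0$,
\begin{equation}
K^{1/2}HK^{1/2}=\nu I-\Lambda,\qquad \Lambda\succeq0,\qquad K\Lambda=\Lambda.
\label{eq:slack}
\end{equation}
Here $\Lambda=(\nu I-H)_+$ is supported on the directions that receive no rate. The regret of the pretext is $\Reg_\pi(H,R)=D_\pi(K_R^H)-D_\pi^*(R)$.

\subsection{One Matrix for All Tasks}
Fix a reference covariance $0\prec K\preceq I$ with $\det K=e^{-2R}$. Diagonalize each $B_t$ in its own orthonormal basis, so that
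\begin{equation}
B_t=\sum_{i=1}^d y_{ti}u_{ti}u_{ti}^\top,\qquad
2D_\pi(K)=\sum_{t,i}\pi_t\ln(1+y_{ti}).
\label{eq:modes}
\end{equation}
The numbers $y_{ti}\ge0$ are the residual SNRs left by $K$. The next result limits how another encoder can change them.

\begin{proposition}[Scalar converse]
\label{prop:converse}
For every encoder with $I(X;Z)\le R$ there is a symmetric matrix $V$, depending only on the encoder and on $K$, such that
\begin{equation}
\tr V\ge0,\qquad V\preceq-\ln K,
\label{eq:V}
\end{equation}
and, for every task,
\begin{equation}
2I(X;Y_t\mid Z)\ge\sum_{i=1}^d\ln\!\left(1+y_{ti}e^{v_{ti}}\right),\qquad
v_{ti}=u_{ti}^\top Vu_{ti}.
\label{eq:converse}
\end{equation}
\end{proposition}

The first condition in \eqref{eq:V} is the rate budget. The second says that observing $Z$ cannot increase uncertainty in any direction. For a Gaussian encoder with residual covariance $K'$, our construction gives
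\begin{equation}
V=\ln(K^{-1/2}K'K^{-1/2}),
\label{eq:gaussianV}
\end{equation}
which is the geodesic direction used by Stiles and Wornell. The proposition provides a substitute for that matrix when the encoder is not Gaussian. It is proved in Appendix~\ref{app:converse}.

\section{Why the Average Task Suffices}
\label{sec:snr}
We now take the reference covariance to be the solution of the averaged pretext. For $\kappa>1$, the Specht ratio is
\[
S(\kappa)=\frac{(\kappa-1)\kappa^{1/(\kappa-1)}}{e\ln\kappa}.
\]

\begin{theorem}[Bounded-SNR approximation; Stiles and Wornell, Theorem 2]
\label{thm:snr}
If $0\preceq H_t\preceq LI$ for all $t$ and $\overline H\succ0$, then
\begin{equation}
D_\pi(K_R^{\overline H})\le S(1+L)\,D_\pi^*(R),\qquad 0\le R<\infty.
\label{eq:main}
\end{equation}
In particular,
\begin{equation}
\inf_{H\succ0}\ \sup_{0\le R<\infty}\frac{\Reg_\pi(H,R)}{D_\pi^*(R)}\le S(1+L)-1.
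\label{eq:regret}
\end{equation}
\end{theorem}

The mechanism is as follows. By Proposition~\ref{prop:converse}, a competing encoder can at best replace each residual SNR $y$ by $ye^v$. Water-filling for $\overline H$ makes the weighted sum of the products $yv$ nonnegative, and the SNR bound keeps each $ye^v$ at most $L$. The theorem is then the sum, over all modes of all tasks, of one inequality.

\begin{lemma}[Scalar comparison]
\label{lem:scalar}
Let $\kappa=1+L>1$ and $a=\kappa\ln\kappa/(\kappa-1)$. If $y\ge0$, $v\in\mathbb R$, and $ye^v\le L$, then
\[
\ln(1+y)+\frac{yv}{a}\le S(\kappa)\ln(1+ye^v).
\]
\end{lemma}

The proof of the lemma keeps two ingredients of Stiles and Wornell's argument, namely the constant $a$ and, in scalar form, their tangent bound for the logarithm. Appendix~\ref{app:snr} proves the lemma and the theorem.

\section{Rate-Matched Pretexts as Fixed Points}
\label{sec:matched}
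Theorem~\ref{thm:snr} does not require the multitask optimum, but Proposition~\ref{prop:converse} also identifies it. This gives short proofs of Proposition~1 and Theorem~1 of \citet{stiles2026}. Let $\mathcal K_R=\{0\prec K\preceq I:\det K\ge e^{-2R}\}$ and
\[
G(K)=2\nabla D_\pi(K)=\sum_t\pi_t\left[H_t-H_t(K^{-1}+H_t)^{-1}H_t\right].
\]

\begin{theorem}[Gaussian reduction and matched pretext; Stiles and Wornell]
\label{thm:matched}
For $0\le R<\infty$, the function $D_\pi$ has a unique minimizer $K_R$ on $\mathcal K_R$. It satisfies $\det K_R=e^{-2R}$ and $D_\pi(K_R)=D_\pi^*(R)$. Moreover,
\[
0\prec G(K_R)\prec K_R^{-1},\qquad \Sigma_R:=G(K_R)^{-1}-K_R\succ0,
\]
and $K_R$ is optimal at rate $R$ for the single pretext with information matrix $\Sigma_R^{-1}$.
\end{theorem}

The proof, in Appendix~\ref{app:matched}, writes their optimality conditions as the fixed-point equation
\begin{equation}
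K=K_R^{G(K)}.
\label{eq:fixed}
\end{equation}
This equation involves the tasks only through $G(K)$. Any pretext with the same gradient at $K_R$ therefore has the same solution.

\section{Concluding Remarks}
The bounded-SNR guarantee can be proved by comparing the pretext solution directly with each competing encoder. Both non-Gaussian encoders and noncommuting tasks are handled by the matrix $V$: each task reads its diagonal in a different basis, and the task average recombines these entries into a trace. The Specht ratio enters only through Lemma~\ref{lem:scalar}. We do not claim that this constant is optimal. The lemma makes no use of the further constraint $y\le L$, and any better scalar constant under that constraint would carry over to Theorem~\ref{thm:snr}.

\appendix

\section{Proof of the Scalar Converse}
\label{app:converse}
For a random vector $U$ in $\mathbb R^d$, write $U^{(s)}=\sqrt s\,U+\xi$, where $\xi\sim\N(0,I_d)$ is independent of $(U,Z)$. The I-MMSE identity \citep[Theorem~2]{guo2005} states that, whenever $\E\|U\|^2<\infty$,
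\begin{equation}
2I(U;U^{(r)})=\int_0^r\tr\E\Cov(U\mid U^{(s)})\,ds.
\label{eq:immse}
\end{equation}
We condition on $Z$ and omit the trace, defining
\[
M_U(s)=\E\Cov(U\mid Z,U^{(s)}),\qquad
\V(U)=\int_0^\infty\Big(M_U(s)-\frac{I}{1+s}\Big)\,ds.
\]

\begin{lemma}[Entropy matrix]
\label{lem:entropy}
Let $U\sim\N(0,\Sigma)$, $\Sigma\succ0$, have any joint law with $Z$ for which $I(U;Z)<\infty$. Then the integral converges, $\V(U)\preceq\ln\Sigma$ with equality if $U$ is independent of $Z$, and
\[
\tr\V(U)=\ln\det\Sigma-2I(U;Z)=2h(U\mid Z)-d\ln(2\pi e).
\]
\end{lemma}

\begin{proof}
Without $Z$, the error covariance is $(\Sigma^{-1}+sI)^{-1}$. Conditioning reduces it, so
\[
\Delta(s):=(\Sigma^{-1}+sI)^{-1}-M_U(s)\succeq0,
\]
with equality under independence. Applying \eqref{eq:immse} to the law of $U$ and to its conditional laws given $Z$,
\[
\int_0^r\tr\Delta(s)\,ds=2I(U;U^{(r)})-2I(U;U^{(r)}\mid Z)=2I(U^{(r)};Z).
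\]
The right side tends to $2I(U;Z)$ as $r\to\infty$. The upper bound is data processing, and the lower bound is lower semicontinuity of relative entropy, since $U^{(r)}/\sqrt r\to U$. Thus $\Delta$ is integrable. Finally, $\int_0^\infty\big[(\Sigma^{-1}+sI)^{-1}-(1+s)^{-1}I\big]ds=\ln\Sigma$, so $\V(U)=\ln\Sigma-\int_0^\infty\Delta(s)\,ds$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Put $W=K^{-1/2}X$ and $V=\V(W)$. Lemma~\ref{lem:entropy} gives $V\preceq-\ln K$ and $\tr V=2R-2I(X;Z)\ge0$.

Fix a task and drop its index. Since $\V(OW)=O\V(W)O^\top$ for orthogonal $O$, we may use $u_1,\ldots,u_d$ as coordinates, so that $V_{ii}=v_i$. The vectors $N^{-1/2}AK^{1/2}u_i$ are orthogonal with squared lengths $y_i$. After whitening the task noise, rotating, and adding or deleting coordinates of pure noise, we may therefore assume
\[
Y_i=\sqrt{y_i}\,W_i+\epsilon_i,\qquad i=1,\ldots,d,
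\]
with $\epsilon\sim\N(0,I_d)$ independent of $(W,Z)$. Define
\[
q_i=\frac{y_ie^{v_i}}{1+y_ie^{v_i}},\qquad
\widetilde W_i=e^{v_i/2}\epsilon_i,\qquad
U_i=\sqrt{q_i}\,W_i+\sqrt{1-q_i}\,\widetilde W_i.
\]
Each $U_i$ is a positive multiple of $Y_i$. The vector $U$ is a nondegenerate Gaussian with $I(U;Z)\le R$, and $\V(\widetilde W)=\diag(v_i)$ by Lemma~\ref{lem:entropy}.

Observe $W^{(s)}$ and $\widetilde W^{(s)}$ with independent noises. Combining their coordinates with the weights $\sqrt{q_i}$ and $\sqrt{1-q_i}$ produces a version of $U^{(s)}$. The two separate observations therefore estimate $U_i$ at least as well as $U^{(s)}$ does. Because $(\widetilde W,\widetilde W^{(s)})$ is independent of $(W,W^{(s)},Z)$, this says
\[
M_U(s)_{ii}\ge q_iM_W(s)_{ii}+(1-q_i)M_{\widetilde W}(s)_{ii}.
\]
Subtracting $1/(1+s)$ and integrating gives $\V(U)_{ii}\ge q_iv_i+(1-q_i)v_i=\V(\widetilde W)_{ii}$. Taking traces, we obtain $h(U\mid Z)\ge h(\widetilde W)$. On the other hand, $h(U\mid W,Z)=h(\widetilde W)+\frac12\sum_i\ln(1-q_i)$. Hence
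\[
2I(X;Y\mid Z)=2h(U\mid Z)-2h(U\mid W,Z)\ge-\sum_i\ln(1-q_i)=\sum_i\ln(1+y_ie^{v_i}).\qedhere
\]
\end{proof}

\section{Proof of the Bounded-SNR Guarantee}
\label{app:snr}

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Write $S=S(\kappa)$. The function $\phi(w)=e^{w-1}/w$ on $w>0$ is log-convex and at least one. Substitution gives $\phi(a/\kappa)=\phi(a)=S$, so $1\le\phi\le S$ on $[a/\kappa,a]$. Put $x=ye^v\in[0,L]$ and $w=a/(1+x)\in[a/\kappa,a]$. Since $z\le e^{z-1}$ for all real $z$,
\[
\frac{y}{1+x}+\frac{yv}{a}=\frac ya(w+v)\le\frac ya\,e^{w+v-1}=\phi(w)\frac{x}{1+x}\le S\frac{x}{1+x}.
\]
Adding the tangent bound $\ln(1+y)\le\ln(1+x)+(y-x)/(1+x)$ yields
\[
\ln(1+y)+\frac{yv}{a}\le\ln(1+x)+(S-1)\frac{x}{1+x}\le S\ln(1+x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:snr}]
Apply Proposition~\ref{prop:converse} with $K=K_R^{\overline H}$ to any encoder of rate at most $R$. By \eqref{eq:slack} and \eqref{eq:V},
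\begin{equation}
\sum_{t,i}\pi_ty_{ti}v_{ti}
=\tr\big(K^{1/2}\overline HK^{1/2}V\big)
=\nu\tr V-\tr(\Lambda V)\ge\tr(\Lambda\ln K)=0,
\label{eq:budget}
\end{equation}
where the last equality holds because $K$ is the identity on the range of $\Lambda$.

Next consider one mode $(y,u,v)$ of task $t$. From $yuu^\top\preceq B_t$ we get $yK^{-1/2}uu^\top K^{-1/2}\preceq H_t\preceq LI$, and so $y\,u^\top K^{-1}u\le L$. By \eqref{eq:V} and Jensen's inequality,
\[
ye^v\le y\exp\!\big(u^\top(\ln K^{-1})u\big)\le y\,u^\top K^{-1}u\le L.
\]
Lemma~\ref{lem:scalar} thus applies to every mode. Together with \eqref{eq:modes}, \eqref{eq:budget}, and \eqref{eq:converse}, it gives
\[
2D_\pi(K)\le\sum_{t,i}\pi_t\Big[\ln(1+y_{ti})+\frac{y_{ti}v_{ti}}{a}\Big]
\le S(1+L)\sum_{t,i}\pi_t\ln(1+y_{ti}e^{v_{ti}})
\le2S(1+L)D_\pi(Z).
\]
Taking the infimum over encoders proves \eqref{eq:main}. Since $D_\pi(K)>0$, we also have $D_\pi^*(R)>0$, and the choice $H=\overline H$ gives \eqref{eq:regret}.
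\end{proof}

\section{Proofs for the Gaussian Optimum and Matched Pretexts}
\label{app:matched}
This appendix proves Theorem~\ref{thm:matched} and is not needed for Theorem~\ref{thm:snr}. With $B_t$ as in \eqref{eq:DK}, set
\begin{equation}
Q=K^{1/2}G(K)K^{1/2}=\sum_t\pi_tB_t(I+B_t)^{-1}.
\label{eq:Q}
\end{equation}
The $B_t$ have no common null vector because $\overline H\succ0$. Thus $0\prec Q\prec I$, which gives $0\prec G(K)\prec K^{-1}$ and $G(K)^{-1}-K\succ0$.

\paragraph{Minimizers are fixed points.}
The set $\mathcal K_R$ is compact and convex. Let $K$ minimize $D_\pi$ on it, and put $K_0=K_R^{G(K)}$. By \eqref{eq:slack}, $G(K)=\nu K_0^{-1}-\Lambda$ with $K_0\Lambda=\Lambda\succeq0$. Differentiating along the segment from $K$ to $K_0$ gives
\[
0\ge\tr\big(G(K)(K-K_0)\big)=\nu\big(\tr(K_0^{-1}K)-d\big)+\tr\big(\Lambda(I-K)\big).
\]
The last term is nonnegative, so $\tr(K_0^{-1}K)\le d$, while $\det(K_0^{-1}K)\ge1$. The equality case of the AM--GM inequality forces $K=K_0$. Hence \eqref{eq:fixed} holds and $\det K=e^{-2R}$.

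\paragraph{Fixed points are optimal among all encoders.}
Let $K$ satisfy \eqref{eq:fixed}, and apply Proposition~\ref{prop:converse} at $K$. The calculation \eqref{eq:budget}, with $G(K)$ in place of $\overline H$, gives $\tr(QV)\ge0$. By convexity of $v\mapsto\ln(1+ye^v)$,
\[
2D_\pi(Z)\ge\sum_{t,i}\pi_t\Big[\ln(1+y_{ti})+\frac{y_{ti}v_{ti}}{1+y_{ti}}\Big]
=2D_\pi(K)+\tr(QV)\ge2D_\pi(K).
\]
Therefore $D_\pi(K)=D_\pi^*(R)$.

\paragraph{Uniqueness.}
Keep this $K$, and let $K'\ne K$ lie in $\mathcal K_R$. For the Gaussian encoder of $K'$, we have $M_W(s)=(K^{1/2}K'^{-1}K^{1/2}+sI)^{-1}$. Its matrix $V$ is therefore \eqref{eq:gaussianV}, and $V\ne0$. The function $g(s)=\sum_t\pi_t\ln\det(I+B_te^{sV})$ satisfies $g(0)=2D_\pi(K)$, $g(1)=2D_\pi(K')$, and $g'(0)=\tr(QV)\ge0$. In an eigenbasis of $V$, expansion in principal minors gives
\[
\det(I+B_te^{sV})=\sum_{J\subseteq\{1,\ldots,d\}}\det\big((B_t)_{JJ}\big)\exp\Big(s\sum_{j\in J}V_{jj}\Big).
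\]
The coefficients are nonnegative, so the logarithm is convex in $s$, and strictly convex if two distinct exponents have positive coefficients. This occurs for $J=\emptyset$ and $J=\{j\}$, on choosing $j$ with $V_{jj}\ne0$ and then $t$ with $(B_t)_{jj}>0$. Hence $g(1)>g(0)$.

\paragraph{Single pretexts.}
For one task with information matrix $H\succ0$, the matrix $G(K)$ becomes $(H^{-1}+K)^{-1}$. When $H=\Sigma_R^{-1}$ and $K=K_R$, this equals the multitask matrix $G(K_R)$. Thus $K_R$ satisfies \eqref{eq:fixed} for that pretext and is optimal for it, completing the proof of Theorem~\ref{thm:matched}.

The same criterion recovers \eqref{eq:waterfill}. If $B=K^{1/2}HK^{1/2}$ has the form \eqref{eq:slack}, then so does $Q=B(I+B)^{-1}$, with $\nu/(1+\nu)$ in place of $\nu$. Hence $K_R^H$ is a fixed point for the single task $H$, and so is its unique optimal covariance.

\end{document}
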